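# The Error Exponent of Binary Mixture Identification for Almost Every Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $N\times L$ binary matrix is observed by drawing rows at random and passing them through a binary symmetric channel with known flip probability $f$. As the number of observations grows, the error probability of Maximum Likelihood identification decays exponentially. Gatmiry and Motahari bounded the exponent for the worst matrix and found a phase transition at $f=1/4$. We determine the exponent, up to a factor $N^{o(1)}$, for all but a vanishing fraction of matrices with $N=\lfloor2^{RL}\rfloor$ rows. The result holds as $L\to\infty$, for every fixed $0<f<1/2$ and every fixed positive $R\ne1$. For $R<1$, the exponent is set either by the flip of one bit or by the replacement of $N^{1-o(1)}$ rows. The change occurs at an explicit noise level, which always exceeds $(\sqrt3-1)/2$. The proof controls all competing matrices at once by means of a determinant inequality that removes one column at a time.

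## I. Introduction

Pooled sequencing and the learning of Bernoulli mixtures share a basic task: recovering a collection of sequences from noisy, unlabeled copies. Gatmiry and Motahari [1] studied this task for binary sequences whose frequencies are multiples of $1/N$. They showed that the error exponent of the Maximum Likelihood (ML) estimator is the Chernoff Information (CI) between the true source and its closest competitor. They bounded the minimum of this quantity over all sources, and asked for bounds beyond the worst pair.

Their extremal sources are highly structured: they consist of two adjacent sequences, or of a subcube weighted by parity. Such examples say little about ordinary sources. The polynomial bounds for noisy population recovery [2], [3] are also worst-case statements. Abbe, Pereira and Singer [4] analyzed the CI at high noise for the special mixtures formed by cyclic shifts of one sequence. Random sources have been studied through their sample complexity. Motahari et al. [5] did so for shotgun sequencing below a noise threshold, and Romanov, Bendory and Ordentlich [6] found a transition at channel capacity for Gaussian mixtures. The error exponent raises a different difficulty. Even when the source is random, its closest competitor is selected from all matrices, with full knowledge of the source.

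In this paper we find the exponent for almost every source, up to a factor $N^{o(1)}$, when $N=\lfloor 2^{RL}\rfloor$ and $R\ne1$. First, we give a closed formula at every noise level. Second, for $R<1$, we show that the number of rows changed by the closest competitor jumps from $N^{o(1)}$ to $N^{1-o(1)}$ at an explicit threshold. Third, we prove a spectral bound for every distribution on the cube with sufficiently small atoms. This bound is what excludes competitors of intermediate size.

Section II describes the model and Section III states the results. Section IV derives them from a sequence of lemmas, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

Let $\Omega=\{-1,1\}^L$, with coordinatewise product $xz$, identity $\mathbf 1$ and uniform measure $u$. Norms of functions on $\Omega$ refer to $u$. We write $\bar p=1-p$. Entropy $H$, divergence $D$, mutual information $I$ and $\log$ are in bits. A number in $[0,1]$ used as an argument of $H$ or $D$ stands for a Bernoulli law.

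Fix a known $f\in(0,1/2)$ and set
$$\mu=1-2f,\qquad \omega=\frac{\mu^2}{1+\mu^2}.$$
A *source* $X$ is an $N\times L$ matrix with rows in $\Omega$, taken up to row order. We write $X(x)$ for the number of rows equal to $x$. An observation $Y$ is a uniformly chosen row with each bit flipped independently with probability $f$. Its law $P_X$ has the following density with respect to $u$:
$$\rho_X=\frac1N\sum_xX(x)\,\ell_x,\qquad \ell_x(y)=\prod_{i=1}^L(1+\mu x_iy_i).$$

A *competitor* is any source $X'\ne X$ of the same dimensions. We always write
$$\nu=X-X',\qquad s=\tfrac12\sum_x|\nu(x)|,$$
so $s$ is the number of rows replaced. As shown in [1], the ML error probability after $m$ independent observations is $\exp(-m\mathcal D_X+o(m))$, where
$$\mathcal D_X=\min_{X'\ne X}\mathcal C(P_X,P_{X'}),\qquad \mathcal C(P,Q)=\max_{0\le\theta\le1}\Big(-\ln\sum P^\theta Q^{1-\theta}\Big).$$
A minimizer is called a *closest competitor*.

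We fix $R>0$, take $N=\lfloor 2^{RL}\rfloor$, and draw the rows $x_1,\dots,x_N$ independently from $u$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$. Implicit constants may depend on all fixed parameters.

## III. Main Results

Define
$$\Lambda(\theta)=\log\frac{(1+\mu)^{1+\theta}+(1-\mu)^{1+\theta}}2,\qquad E(R)=\max_{0\le\theta\le1}\{\theta R-\Lambda(\theta)\}.$$
The function $E$ is the soft-covering exponent of [7]. It vanishes up to the capacity $\Lambda'(0)=1-H(f)$. For $R<1$, let $\alpha\in(0,1/2)$ solve $H(\alpha)=R$.

**Theorem 1.** *Fix $0<f<1/2$ and $R>0$ with $R\ne1$. Then $-\frac1L\log\mathcal D_X$ converges in probability to the following constant $\gamma$.*

1. *For $R<H(\omega)$,*
$$\gamma=R+E(R).$$
2. *For $H(\omega)\le R<1$,*
$$\gamma=\max\Big\{2R-\log(1+\mu^2),\ \ 2\alpha\log\frac1\mu\Big\}.$$
3. *For $R>1$,*
$$\gamma=2R-\log\min\{1+\mu^2,\ 4\mu^2\}.$$

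The two terms in part 2 can be compared through the identity
$$2\alpha\log\frac1\mu=R+D(\alpha\|\omega)-\log(1+\mu^2).\tag{1}$$
For $R<1$, let $f_c(R)$ be the unique noise level at which $\omega<\alpha$ and $D(\alpha\|\omega)=R$.

**Corollary 2.** *Fix $0<R<1$, $0<f<1/2$ and $\eta>0$.*

1. *If $f\le f_c(R)$, then w.h.p. flipping any one bit of $X$ gives a competitor whose CI is at most $N^\eta\mathcal D_X$. If $f<f_c(R)$ and $H(\omega)\le R$, then w.h.p. every closest competitor has $s\le N^\eta$.*
2. *If $f>f_c(R)$, then w.h.p. every closest competitor has $s\ge N^{1-\eta}$.*
3. *The threshold $f_c(R)$ exceeds $(\sqrt3-1)/2\approx0.366$ and tends to this value as $R\uparrow1$.*

For example, $f_c$ is about $0.478$, $0.455$ and $0.428$ at rates $0.5$, $0.75$ and $0.9$. Above the threshold, the exponent is attained by a competitor that reproduces all low-degree moments of $X$ using different rows.

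For $R<1$, the worst source in [1] has $\gamma=2R\max\{1,\log(1/\mu)\}$. Above $f_c$, a typical source replaces the factor $R$ by $\alpha\le R/2$. For $R>1$, every sequence occurs in a typical source, so the parity perturbation of [1] is available. It overtakes the single flip at $f=(1-1/\sqrt3)/2\approx0.211$.

## IV. Proof Ideas

Close competitors are easy to construct. The work lies in proving that no closer one exists. A competitor may remove a carefully chosen set of $s$ rows, such as those in a subcube or a ball, and insert arbitrary rows. We show that the removed rows must still be spread over roughly a fraction $s/N$ of the cube. We then bound the spectrum of every distribution that is this spread out.

### A. Definitions

For $T\subseteq[L]$, let $\chi_T(x)=\prod_{i\in T}x_i$ and $\hat\nu(T)=\sum_x\nu(x)\chi_T(x)$. Then
$$\rho_X-\rho_{X'}=\frac1N\sum_T\mu^{|T|}\hat\nu(T)\chi_T .$$

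Let $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Without arguments, $\mathrm{Hel}$ refers to $(P_X,P_{X'})$. The function maximized in the definition of $\mathcal C$ is concave and nonnegative, and equals $-\ln(1-\mathrm{Hel}^2/2)$ at $\theta=1/2$. Hence $\mathcal C\ge\mathrm{Hel}^2/2$ always, and $\mathcal C\le2\,\mathrm{Hel}^2$ when $\mathrm{Hel}\le1$. It therefore suffices to estimate $\mathrm{Hel}^2$.

We use two elementary bounds. Since $|P-Q|\le|\sqrt P-\sqrt Q|\,(2\sqrt P+|\sqrt P-\sqrt Q|)$, every function $g$ satisfies
$$\sum|P-Q|\,|g|\le2\,\mathrm{Hel}(P,Q)\sqrt{\mathbb E_Pg^2}+\|g\|_\infty\,\mathrm{Hel}^2(P,Q).\tag{2}$$
If $Z$ is a sum of independent variables in $[0,b]$, then $\mathbb Ee^{Z/b}\le e^{2\mathbb EZ/b}$, so
$$\Pr(Z\ge2\,\mathbb EZ+rb)\le e^{-r}.\tag{3}$$

We also use the Chebyshev approximation of a point mass [8]. Put $t=\lceil L^{2/3}\rceil$ and $\delta=2e^{-L^{1/6}}$. Let $|x|$ count the negative entries of $x$, let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$, and define
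$$\phi(x)=\mathsf T_t\Big(\frac{L+1-2|x|}{L-1}\Big)\Big/\,\mathsf T_t\Big(\frac{L+1}{L-1}\Big)=\sum_{|T|\le t}\phi_T\chi_T(x).$$
The denominator is at least $\frac12(1+2/\sqrt L)^t$. Thus, for large $L$,
$$\phi(\mathbf 1)=1,\qquad |\phi(x)|\le\delta\ \text{ for }x\ne\mathbf 1,\qquad \sum_T|\phi_T|\le2^{o(L)}.$$
The number $\delta$ is smaller than every power of $1/L$. As in [2], we exploit the fact that multiplication by a low-degree polynomial is cheap to simulate through the channel.

Finally, we record that
$$\Lambda'(1)\le H(\omega),\qquad\text{so}\qquad E(R)=R-\log(1+\mu^2)\ \text{ for }R\ge H(\omega).\tag{4}$$
Indeed, with $r=(1-\mu)^2/(2+2\mu^2)$ we have $2\Lambda'(1)=\log(1/\bar\omega)+1-H(r)$. Here $\log(1+\mu^2)=\log(1/\bar\omega)<H(\omega)$. The inequality $H(p)\ge4p\bar p$, used twice, gives $1-H(r)\le(1-2r)^2=4\omega\bar\omega\le H(\omega)$.

### B. Column Reductions

In this subsection $H(\omega)\le R<1$, and we fix $\alpha<a<a'<1/2$. Associate with each $x\in\Omega$ the unit vector
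$$\psi_x=\bigotimes_{i=1}^L\big(\sqrt{\bar\omega},\ x_i\sqrt\omega\big),$$
whose entry at $T$ is $\bar\omega^{L/2}\mu^{|T|}\chi_T(x)$. Let $\psi'_x$ keep only the entries with $|T|\le a'L$. For a nonnegative measure $\pi$ and a real function $\nu$ on $\Omega$, put
$$S(\pi)=\sum_x\pi(x)\,\psi'_x\psi_x'^{\top},\qquad V(\nu)=\bar\omega^L\sum_{|T|\le a'L+t}\mu^{2|T|}\hat\nu(T)^2 .$$

Like [1], we remove one column at a time. The quantity that we track is a determinant.

**Lemma 3 (Column splitting).** *Let $v_k$ be real vectors of a common dimension. Let $M_k$ be real positive semidefinite $2\times2$ matrices with eigenvalues $\lambda_k^+\ge\lambda_k^-$. Then*
$$\det\Big(I+\sum_kM_k\otimes v_kv_k^\top\Big)\ge\det\Big(I+\sum_k\lambda_k^+v_kv_k^\top\Big)\det\Big(I+\sum_k\lambda_k^-v_kv_k^\top\Big).$$

For $0<b<1/2$, define $\varepsilon_b(p)\in[0,1/2]$ by $\varepsilon\bar\varepsilon=4p\bar p\,b\bar b$. It satisfies $\varepsilon_b(p)\le\min\{b,p,\bar p\}$. A single column with bias $p$ gives a matrix with eigenvalues $1-\varepsilon_\omega(p)$ and $\varepsilon_\omega(p)$.

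**Lemma 4 (One column).** *There is a constant $\kappa=\kappa(a)>0$, nondecreasing in $a$, with the following properties.*

1. *If $D(a\|\omega)<H(a)$, then $\kappa<1$. Otherwise $\kappa=D(a\|\omega)/H(a)$.*
2. *If $D(p'\|p)<\infty$, $\varepsilon=\varepsilon_\omega(p)$ and $\beta=\max\{\varepsilon_a(p'),\varepsilon\}$, then*
$$H(\beta)\ge H(p')+H(a)-1,\qquad D(\beta\|\varepsilon)\le D(p'\|p)+\kappa H(\beta).$$

Applying these two lemmas to all $L$ columns gives the spectral bound.

**Lemma 5 (Spectrum of a spread distribution).** *Let $\sigma\ge0$, and let $\pi$ be a probability measure on $\Omega$ with $\max_x\pi(x)\le2^{-\sigma-(1-H(a))L}$. Then, uniformly in $\sigma$ and $\pi$,*
$$\ln\det\big(I+2^{(1+\kappa)\sigma}S(\pi)\big)\ge2^{\sigma-o(L)}.$$

Lemma 5 is a quantitative relative of Wei's bound on the rank of low-degree polynomials restricted to a large set [9], which was applied to random erasures in [10]. Here we need the sizes of the eigenvalues as well as their number.

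### C. Proof of the Main Results

Four more lemmas are needed. The first gives the upper bounds.

**Lemma 6 (Two competitors).** *Fix $\eta>0$. For every $R>0$, w.h.p. every one-bit change of $X$ has $\mathrm{Hel}^2\le2^{-L(R+E(R)-\eta)}$. If $H(\omega)<R<1$, then w.h.p. some competitor has $\mathrm{Hel}^2\le\mu^{2\alpha L}2^{\eta L}$.*

**Lemma 7 (Low rates).** *If $R<H(\omega)$ and $\eta>0$, then w.h.p. every competitor has $\mathrm{Hel}^2\ge2^{-L(R+E(R)+\eta)}$.*

The other two are in the setting of Section IV-B.

**Lemma 8 (All competitor sizes).** *For every $\eta>0$, w.h.p. every competitor satisfies $V(\nu)\ge s^{1-\kappa}2^{-\eta L}$.*

**Lemma 9 (Return to the Hellinger distance).** *W.h.p., every competitor with $\mathrm{Hel}^2\le1/N$ satisfies*
$$\mathrm{Hel}^2\ge2^{-L(H(a')-R)-o(L)}\,\frac{(1+\mu^2)^L}{N^2}\,V(\nu).$$

We now prove Theorem 1 and Corollary 2.

*Case 1: $R<H(\omega)$.* Lemmas 6 and 7 give matching bounds, attained by a single flip.

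*Case 2: $H(\omega)\le R<1$.* By Lemma 6 and (4), a closest competitor has $\mathrm{Hel}^2\le1/N$. Given $\eta>0$, choose $a$ and $a'$ close enough to $\alpha$. Lemmas 8 and 9 then show that w.h.p. every closest competitor satisfies
$$\mathrm{Hel}^2\ge2^{-\eta L}\,s^{1-\kappa(a)}\,\frac{(1+\mu^2)^L}{N^2}.\tag{5}$$

Suppose $D(\alpha\|\omega)<R$. By Lemma 4, $\kappa(a)$ stays below a constant smaller than one as $a\downarrow\alpha$. Comparing (5) with the single flip gives $\gamma=2R-\log(1+\mu^2)$ and forces $s=N^{o(1)}$.

Suppose $D(\alpha\|\omega)\ge R$. Then $\kappa(a)\to D(\alpha\|\omega)/R\ge1$. Since $s\le N$, (5) and (1) give $\mathrm{Hel}^2\ge\mu^{2\alpha L}2^{-o(L)}$, which matches Lemma 6. If $D(\alpha\|\omega)>R$, the same comparison forces $s=N^{1-o(1)}$. This proves parts 1 and 2 of Corollary 2.

For part 3, note that $16\omega\bar\omega=1$ at $f=(\sqrt3-1)/2$. For this $\omega$, the convex function $b\mapsto D(b\|\omega)-H(b)$ is negative at $b=\omega$ and zero at $b=1/2$. It is therefore negative on $[\omega,1/2)$, which gives the strict inequality. The limit follows by continuity.

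*Case 3: $R>1$.* W.h.p. every $X(x)$ is within a factor two of $N2^{-L}$, so $1/2\le\rho_X\le2$. The choice $\nu=\chi_{[L]}$ then defines a competitor with $\mathrm{Hel}^2\le2(4\mu^2)^L/N^2$. Together with the single flip, this gives the upper bound. In particular, a closest competitor has $\mathrm{Hel}^2\le2^{-L}$.

Apply (2) to $g=\rho_X-\rho_{X'}$ for a closest competitor. Since $\|g\|_\infty\le2^{L/2}\|g\|_2$, we get $\|g\|_2\le4\,\mathrm{Hel}$. Now $N^2\|g\|_2^2=F_L(\nu)$, where $F_L(\nu)=\sum_T\mu^{2|T|}\hat\nu(T)^2$. Splitting $\nu$ into $\nu'$ and $\nu''$ by its last coordinate gives
$$F_L(\nu)=F_{L-1}(\nu'+\nu'')+\mu^2F_{L-1}(\nu'-\nu'').$$
For nonzero integer $\nu$, either both arguments on the right are nonzero, or one vanishes and the other is twice a nonzero integer function. By induction, $F_L(\nu)\ge\min\{1+\mu^2,4\mu^2\}^L$. This last step is a familiar argument for tensor products of lattices [11, Ch. 7]. ∎

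## V. Conclusion

We have determined the ML error exponent of almost every binary source, up to a factor $N^{o(1)}$, for fixed $0<f<1/2$ and fixed positive $R\ne1$. For $R<1$, the transition from a local to a global competitor occurs at $f_c(R)$, well above the worst-case threshold $1/4$. The critical window at $R=1$ and the subexponential factors remain open. So do larger alphabets, since our proof of Lemma 3 is specific to $2\times2$ matrices.

## Appendix

### Proof of Lemma 3

Write $M_k=m_kI+r_kU_k$, where $m_k\pm r_k=\lambda_k^\pm$ and $U_k$ is a reflection of the plane. Put
$$G=I+\sum_km_kv_kv_k^\top,\qquad w_k=\sqrt{r_k}\,G^{-1/2}v_k,$$
$$\Gamma=\sum_kw_kw_k^\top,\qquad C=\sum_kU_k\otimes w_kw_k^\top.$$
The two sides of the lemma are $(\det G)^2\det(I+C)$ and $(\det G)^2\det(I-\Gamma^2)$. Since $r_k\le m_k$, we have $\|\Gamma\|<1$.

Let $B$ have column blocks $I_2\otimes w_k$, and let $U=\bigoplus_kU_k$. Then $C=BUB^\top$, the matrix $U$ is orthogonal, and $BB^\top=I_2\otimes\Gamma$. Hölder's inequality for Schatten norms gives $\|C\|<1$ and $\operatorname{tr}C^{2i}\le2\operatorname{tr}\Gamma^{2i}$.

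Conjugating the first tensor factor by a quarter turn sends every $U_k$ to $-U_k$. Hence the odd powers of $C$ have trace zero, and
$$\ln\det(I+C)=-\sum_{i\ge1}\frac{\operatorname{tr}C^{2i}}{2i}\ge-\sum_{i\ge1}\frac{\operatorname{tr}\Gamma^{2i}}{i}=\ln\det(I-\Gamma^2).\qquad∎$$

### Proof of Lemma 4

*The entropy inequality.* Define $h$ by $h(4p\bar p)=H(p)$. With $\tau=\sqrt{1-x}$,
$$(2\ln2)\,xh'(x)=\frac{(1-\tau^2)\operatorname{artanh}\tau}{\tau}=1-\sum_{k\ge1}\frac{2\tau^{2k}}{4k^2-1}.$$
This increases with $x$, so $h$ is convex in $\ln x$. Hence $h(xy)+h(1)\ge h(x)+h(y)$. Taking $x=4p'\bar p'$ and $y=4a\bar a$ proves the claim.

*The divergence inequality.* We may assume $\beta=\varepsilon_a(p')>\varepsilon$, since otherwise the left side is zero. Then
$$D(\beta\|\varepsilon)=-H(\beta)+\beta\log\frac1{4p\bar p}+\beta\log\frac1{\omega\bar\omega}-(1-2\beta)\log\bar\varepsilon.\tag{6}$$
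Put $b=1-2\beta$ and $\tau=|1-2p'|\le b$. By Gibbs' inequality,
$$\begin{aligned}\beta\log\frac1{4p\bar p}-D(p'\|p)&=H(p')-2\beta+(p'-\beta)\log p+(\bar p'-\beta)\log\bar p\\&\le H\Big(\frac{1-\tau}2\Big)-2\beta-bH\Big(\frac{1-\tau/b}2\Big)=:J(\tau).\end{aligned}$$
Hold $\beta$ fixed and regard $J$ as a function on $[0,b]$. We have $J(0)=0$, and $z\le\sinh z$ gives
$$(\ln2)\,J'(\tau)=\operatorname{artanh}\frac\tau b-\operatorname{artanh}\tau\le\frac{2\beta\tau}{\sqrt{(b^2-\tau^2)(1-\tau^2)}}.$$
At our value of $\tau$, we have $1-\tau^2=\beta\bar\beta/(a\bar a)$ and $b^2-\tau^2=(1-\tau^2)(1-2a)^2$. Integration yields
$$J(\tau)\le2\beta\log\frac{1+b}{\sqrt{1-\tau^2}+\sqrt{b^2-\tau^2}}=\beta\log\frac{a\bar\beta}{\bar a\beta}.$$
Insert this in (6) and use $\varepsilon\le\min\{\beta,\omega\}$. We obtain $D(\beta\|\varepsilon)-D(p'\|p)\le c(\beta)$, where
$$c(\beta)=\beta\log\frac{a}{\bar a\,\omega\bar\omega}+\log\bar\beta-(1-2\beta)\log\big(1-\min\{\beta,\omega\}\big).$$
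Define $\kappa=\sup_{0<\beta\le a}c(\beta)/H(\beta)$. It is nondecreasing in $a$.

*The value of $\kappa$.* On $(0,\omega]$,
$$c(\beta)-H(\beta)=\beta\log\frac a{\bar a}+\beta\log\frac{\beta\bar\beta}{\omega\bar\omega}+\log\bar\beta<0,$$
and $c(\beta)/H(\beta)\to0$ as $\beta\to0$. On $[\omega,a]$, the function $c-H$ has second derivative $(1-2\beta)/(\beta\bar\beta^2\ln2)>0$. Moreover, $c(a)=D(a\|\omega)$.

If $D(a\|\omega)<H(a)$, these facts give $c<H$ throughout, so $\kappa<1$ by continuity. Otherwise, convexity of $c-H$ and concavity of $H$ give, on $[\omega,a]$,
$$c(\beta)-H(\beta)\le\frac\beta a\big(D(a\|\omega)-H(a)\big)\le\frac{H(\beta)}{H(a)}\big(D(a\|\omega)-H(a)\big).$$
Thus $\kappa=D(a\|\omega)/H(a)$. ∎

### Proof of Lemma 5

The hypothesis implies $\sigma\le L$. Put $\lambda=2^{(1+\kappa)\sigma}$. We first prove the bound for the untruncated matrix $S^\circ=\sum_x\pi(x)\psi_x\psi_x^\top$. Throughout this proof, $x_i$ denotes the $i$th bit of $x$.

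*Step 1: splitting the columns.* We define laws $P_i$ on words $(T_1,\dots,T_i,x_{i+1},\dots,x_L)$, with $T_k\in\{0,1\}$, starting from $P_0=\pi$. Call $Y_i=(T_{<i},x_{>i})$ the *context*, and let $p_i=P_{i-1}(x_i=1\mid Y_i)$. The law $P_i$ keeps the distribution of $Y_i$ and replaces $x_i$ by a Bernoulli variable $T_i$ with parameter $\varepsilon_i=\varepsilon_\omega(p_i)$.

Given the context, column $i$ contributes a $2\times2$ matrix with trace one and determinant $4p_i\bar p_i\omega\bar\omega$. Its eigenvalues are $\bar\varepsilon_i$ and $\varepsilon_i$. Lemma 3, applied for each prefix $T_{<i}$, shows that
$$\sum_{T_{\le i}}\ln\det\Big(I+\lambda\sum_{x_{>i}}P_i(T_{\le i},x_{>i})\,\psi_{x_{>i}}\psi_{x_{>i}}^\top\Big)$$
is nonincreasing in $i$. Therefore
$$\ln\det(I+\lambda S^\circ)\ge\sum_{T\in\{0,1\}^L}\ln\big(1+\lambda P_L(T)\big).\tag{7}$$

*Step 2: a change of measure.* We run a second process $Q$ on the same words, with law $Q_i$ after step $i$ and $Q_0=\pi$. Let $p'_i=Q_{i-1}(x_i=1\mid Y_i)$. Call step $i$ *active* if the observed prefix $T_{<i}$ has $Q$-probability greater than $2^{-\sigma}$. Using fresh randomness, replace $x_i$ by a Bernoulli variable $T_i$ with parameter
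$$\beta_i=\begin{cases}\max\{\varepsilon_a(p_i'),\varepsilon_i\}&\text{if step $i$ is active},\\ \varepsilon_i&\text{otherwise.}\end{cases}$$
By induction $Q_i\ll P_i$. The chain rule and Lemma 4 give
$$D(Q_L\|P_L)=\sum_i\mathbb E_Q\big[D(\beta_i\|\varepsilon_i)-D(p_i'\|p_i)\big]\le\kappa\sum_i\mathbb E_Q\big[H(\beta_i)\,1_{\{i\text{ active}\}}\big].$$
The active steps form an initial segment, and activity is determined by $T_{<i}$. Since conditioning reduces entropy, the last sum is at most the entropy of $T$ stopped after its last active step. There are at most $2^\sigma$ active prefixes of each length, so the stopped word takes at most $2L2^\sigma$ values. Hence
$$D(Q_L\|P_L)\le\kappa(\sigma+\log2L).\tag{8}$$

*Step 3: the atoms of $Q_L$ are small.* If some step is inactive, then $Q_L(T)\le2^{-\sigma}$. On every trajectory,
$$-\log Q_L(T)=-\log\pi(x)+\sum_i\big(H(\beta_i)-H(p'_i)\big)+\sum_iA_i-\sum_iB_i,$$
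where
$$A_i=-\log Q(T_i\mid Y_i)-H(\beta_i),\qquad B_i=-\log Q(x_i\mid Y_i)-H(p_i').$$
All these variables have mean zero and bounded variance. The $A_i$ are martingale differences. The $B_i$ are also orthogonal, because $x_i$ is independent of all later words given $Y_i$. By Chebyshev's inequality, $|\sum A_i-\sum B_i|\le L^{3/4}$ with probability $1-O(L^{-1/2})$.

If all steps are active, Lemma 4 and the hypothesis on $\pi$ show that the first two terms add up to at least $\sigma$. Thus, with probability $1-O(L^{-1/2})$,
$$Q_L(T)\le2^{-\sigma+L^{3/4}}.\tag{9}$$

*Step 4: the untruncated bound.* The negative part of $\log(Q_L/P_L)$ has $Q_L$-mean at most one. By (8) and Markov's inequality, the event
$$\log\frac{Q_L(T)}{P_L(T)}\le\kappa(\sigma+\log2L)+1+L^{3/4}$$
has probability at least a constant times $L^{-1/4}$. So this event and (9) hold together with probability at least $1/L$. For such $T$,
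$$\ln(1+\lambda P_L(T))\ge2^{\sigma-o(L)}Q_L(T).$$
Summing in (7) gives $\ln\det(I+\lambda S^\circ)\ge2^{\sigma-o(L)}$.

*Step 5: truncation.* Suppose first that $\kappa\sigma<LD(a\|\omega)$. The block of $S^\circ$ with $|T|>a'L$ has trace at most $2^{-LD(a'\|\omega)}$, by the binomial tail bound. By Fischer's inequality, deleting it lowers the log determinant by at most $\lambda2^{-LD(a'\|\omega)}$. This is exponentially smaller than $2^\sigma$, so the lemma follows.

Otherwise $\lambda\ge\lambda_0:=2^{\sigma+LD(a\|\omega)}$. Consider the principal block $S_j$ of $S(\pi)$ with $|T|=j=\lfloor aL\rfloor$. Since $\pi\le2^{H(a)L-\sigma}u$,
$$S_j\preceq2^{H(a)L-\sigma}\omega^j\bar\omega^{L-j}I,\qquad \operatorname{tr}S_j=\binom Lj\omega^j\bar\omega^{L-j}.$$
Thus $\lambda_0S_j$ has bounded eigenvalues and trace $2^{\sigma-o(L)}$. This block alone gives the bound. ∎

### Proof of Lemma 6

Suppose $R>1-H(f)$. For fixed $y$, the number of rows at distance $\lfloor fL\rfloor$ from $y$ is binomial with exponentially large mean $N2^{-L(1-H(f))-o(L)}$. Each such row contributes $2^{L(1-H(f))+O(1)}$ to $N\rho_X(y)$. Chernoff's bound and a union bound give, w.h.p.,
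$$\min_y\rho_X(y)\ge2^{-o(L)}.\tag{10}$$

Flipping one bit of a row $x$ changes $\ell_x$ by at most a constant multiple of $\ell_x$. Therefore
$$\mathrm{Hel}^2\le\mathbb E_u\frac{(\rho_X-\rho_{X'})^2}{\rho_X}\le\frac{O(1)}N\,\mathbb E\Big[\frac{\ell_x(Y)}{N\rho_X(Y)}\,\Big|\,x\Big].$$
The ratio inside is at most one, which suffices when $R\le1-H(f)$. Under (10), it is also at most $(2^{o(L)}\ell_x(Y)/N)^\theta$ for every $\theta\in[0,1]$. Since $\mathbb E[\ell_x(Y)^\theta\mid x]=2^{L\Lambda(\theta)}$, the first claim follows.

For the second claim we match moments by counting, in the spirit of [12]. By (4), the bound (10) applies. Fix $\omega<b<\alpha$. Put two sources in the same class if they have equal coefficients $\hat X(T)$ for all $|T|\le bL$. There are at most $(N+1)^{2^{H(b)L}}=2^{o(N)}$ classes. Each source has probability at most $N!\,2^{-NL}\le2^{-(1-R)LN}$.

Draw $X'$ from the law of $X$ conditioned on the class of $X$. The probability that $X'=X$ is at most the product of the last two bounds, which tends to zero. Both sources have the same law, and $\mathbb E\hat X(T)^2=N$ for $T\ne\emptyset$. Hence
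$$\mathbb E\|\rho_X-\rho_{X'}\|_2^2\le\frac4N\sum_{|T|>bL}\mu^{2|T|}\le\frac4N(1+\mu^2)^L2^{-LD(b\|\omega)}.$$
Apply Markov's inequality, (10) and (1), with $b$ close to $\alpha$. ∎

### Proof of Lemma 7

Let $Wh(x)=\mathbb E[h(Y)\mid x]$, so that $W\chi_T=\mu^{|T|}\chi_T$.

*Step 1: a test function.* For each $0<r\le H(\omega)$, we construct $h$ with $\|Wh\|_\infty=1$ such that, up to factors $2^{o(L)}$,
$$\|Wh\|_2^2\le2^{-Lr},\qquad\|h\|_2^2\le2^{L(E(r)-r)},\qquad \max\{\|h\|_\infty,\|W(h^2)\|_\infty\}\le2^{LE(r)}.\tag{11}$$

For $r=\Lambda'(\theta)$ with $0\le\theta\le1$, let $\mathcal S$ be the sphere about $\mathbf 1$ of radius $\lfloor L(1-\mu)^{1+\theta}2^{-1-\Lambda(\theta)}\rfloor$. On $\mathcal S$ we have $\ell_{\mathbf 1}=2^{Lr+O(1)}$. By Stirling's formula, $W1_{\mathcal S}(\mathbf 1)=2^{-LE(r)+o(L)}$, and so $u(\mathcal S)=2^{-L(E(r)+r)+o(L)}$. Take $h=1_{\mathcal S}/\|W1_{\mathcal S}\|_\infty$. Since $0\le Wh\le1$, we have $\|Wh\|_2^2\le\mathbb E_uh$, and all of (11) follows. The choice $\theta=0$ also covers $r<\Lambda'(0)$.

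For $r=H(\omega)$, put $j=\lfloor\omega L\rfloor$ and take $h=\mu^{-j}\binom Lj^{-1}\sum_{|T|=j}\chi_T$. Then (11) follows from orthogonality, $\|h\|_\infty=\mu^{-j}$ and $E(r)=2\omega\log(1/\mu)$.

On $[\Lambda'(1),H(\omega)]$ the function $E$ is affine. There we split the coordinates into two blocks in the appropriate proportion and multiply the two endpoint functions. Every norm in (11) is multiplicative over blocks.

*Step 2: sharpening.* Fix $R<r\le H(\omega)$. After a translation and a change of sign, $Wh(\mathbf 1)=1$. Put $K=\phi\cdot Wh$ and
$$g=W^{-1}K=\sum_T\phi_T\,W^{-1}\chi_TWh .$$
The operator $W^{-1}\chi_TW$ applies a fixed $2\times2$ matrix to each coordinate in $T$ and leaves the others alone. Hence $|g(y)|\le2^{o(L)}\sum_{|w|\le t}|h(yw)|$, so $g$ also satisfies (11).

Let $K_0=K-1_{\{\mathbf 1\}}$. Then $|K_0|\le\delta$, and $N\|K_0\|_2^2$ is exponentially small. By (3) and a union bound, w.h.p. every $z\in\Omega$ satisfies
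$$\sum_iK_0(x_iz)^2\le3L\delta^2,\qquad \mathbb E_{P_X}\,g(Yz)^2\le\frac{2^{LE(r)+o(L)}}N.\tag{12}$$

*Step 3: every competitor is detected.* We claim that w.h.p. every competitor has some $z$ with
$$\Big|\sum_x\nu(x)K(xz)\Big|>\frac18.\tag{13}$$
Assume (12), and suppose that (13) fails for some $\nu$ and all $z$. Then $G(z)=\sum_x\nu(x)K_0(xz)$ satisfies $|G+\nu|\le1/8$ everywhere. Since $|G|\le2s\delta$, this forces $s>L^3$.

We sparsify $G$ by Maurey's method [13]. Let $k=\lceil s/L^2\rceil$, draw $z_1,\dots,z_k$ independently from $|\nu|/2s$, and set
$$G'(z)=\frac{2s}k\sum_{i=1}^k\operatorname{sgn}\nu(z_i)\,K_0(z_iz).$$
The mean of $G'$ is $G$. The positive part $\nu_+$ is at most $X$, so (12) gives
$$\mathbb E\Big[\sum_z\nu_+(z)\,(G'-G)(z)^2+N\|G'-G\|_2^2\Big]\le\frac{4s^2}k\big(3L\delta^2+N\|K_0\|_2^2\big)=o(s).$$
Fix a sample achieving this bound, and let $B=\{|G'|\ge1/2\}$. Where $\nu>0$ we have $|G|\ge7/8$, so $B$ contains at least $s/2$ rows of $X$. Off the support of $\nu$ we have $|G|\le1/8$, so $Nu(B)\le2sN2^{-L}+o(s)\le s/8$.

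For given $s$, the set $B$ is determined by $k$ signed points, which leaves $2^{(L+1)k}=e^{o(s)}$ possibilities. By (3), a fixed set with $Nu(B)\le s/8$ contains $s/2$ rows with probability at most $e^{-s/4}$. A union bound over these sets and over $s>L^3$ proves the claim.

The sum in (13) equals $N(\mathbb E_{P_X}-\mathbb E_{P_{X'}})\,g(Yz)$. Now (2), (11) and (12) give $\mathrm{Hel}^2\ge N^{-1}2^{-LE(r)-o(L)}$. Take $r$ close to $R$. ∎

### Proof of Lemma 8

Let $\Theta$ be positive semidefinite and put $K(x,z)=\psi_x'^\top\Theta\psi_z'$. For any real function $\nu$,
$$\sum_{x,z}\nu(x)\nu(z)K(x,z)\phi(xz)=\sum_T\phi_T\Big\|\Theta^{1/2}\sum_x\nu(x)\chi_T(x)\psi'_x\Big\|^2\le2^{o(L)}\|\Theta\|\,V(\nu).\tag{14}$$
The inequality holds because multiplication by $\chi_T$ permutes Fourier coefficients and changes their degrees by at most $t$. This costs at most a factor $\mu^{-2t}$.

If $s\le L^3$, take $\Theta=I$. Since $\|\psi'_x\|^2\ge1/2$, the left side of (14) is at least $1/2-4s^2\delta\ge1/4$. The lemma follows for these $s$.

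Now fix $L^3<s\le N$. Let $\mathcal E$ be the event that some competitor with this $s$ has $V(\nu)<s^{1-\kappa}2^{-\eta L}$. We show that $\Pr(\mathcal E)<2^{-2L}$ for large $L$, uniformly in $s$. A union bound then finishes the proof.

Suppose instead that $\Pr(\mathcal E)\ge2^{-2L}$, and select one offending $\nu$ for each matrix in $\mathcal E$. We pass to a law on $\mathcal E$ that cannot be improved by further conditioning. This combines the pinning method of [14], [15] with outlier removal by a determinant potential [16].

*Step 1: an extremal law.* Fix $0<\eta'<\min\{H(a)-R,\ \eta/\kappa\}$. Set
$$\sigma=\log s+\eta'L,\qquad\lambda=2^{(1+\kappa)\sigma},\qquad\Psi(\pi)=\ln\det(I+\lambda S(\pi)).$$
The function $\Psi$ is increasing and concave, and is at most $\lambda$ on subprobability measures.

Consider pairs $(Q,\mathcal A)$, where $Q$ is a law on $\mathcal E$, $\mathcal A\subseteq\Omega$, and $\nu(z)$ is $Q$-almost surely constant for each $z\notin\mathcal A$. Given $\nu$, draw $z$ from $|\nu|/2s$ and let $\zeta=(z,\operatorname{sgn}\nu(z))$. Let $\pi$ be the law of $z$ under $Q$, and let $\mathbb P$ be the uniform law on matrices. By compactness, some pair minimizes
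$$\Phi(Q,\mathcal A)=\frac{L^3}s\,D(Q\|\mathbb P)+H(\zeta)+\ln\big(1+\Psi(\pi1_{\mathcal A})\big).$$
Fix such a pair. Comparison with $(\mathbb P(\cdot\mid\mathcal E),\Omega)$ gives $\Phi=O(L)$, and hence $D(Q\|\mathbb P)=o(s)$.

Suppose that we condition $Q$ on a random variable $J$. On average, the first term of $\Phi$ rises by at most $L^3H(J)/s$. The other two terms are concave in $Q$, so on average they do not rise.

Take $J=\zeta'$, a second draw that is independent of $\zeta$ given the matrix. The second term then falls by $I(\zeta;\zeta')$. Minimality gives
$$I(\zeta;\zeta')\le2L^4/s.\tag{15}$$

*Step 2: the effective dimension is large.* Let $\xi=2^{-\sigma-(1-H(a))L}$ and $B=\{z:\Pr(\zeta=(z,+))>\xi/4\}$. Then $|B|\le4/\xi$, so
$$Nu(B)\le4s\,2^{(R+\eta'-H(a))L}=o(s).$$
Let $X(B)$ be the number of rows in $B$. The variational formula for divergence gives
$$\mathbb E_QX(B)\le D(Q\|\mathbb P)+\log\mathbb E_{\mathbb P}2^{X(B)}=o(s).$$
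Since $\nu_+\le X$, the variable $\zeta$ lies in $B^c\times\{+\}$ with probability $1/2-o(1)$.

A point outside $\mathcal A$ at which $\nu>0$ has mass at least $1/2s$, and so belongs to $B$. It follows that $\pi1_{\mathcal A}\ge\pi^\circ/4$ for a probability measure $\pi^\circ$ whose atoms are at most $\xi$. By concavity and Lemma 5,
$$\Psi:=\Psi(\pi1_{\mathcal A})\ge2^{\sigma-o(L)}.$$

Put $S=S(\pi1_{\mathcal A})$ and $\Theta=\lambda(I+\lambda S)^{-1}$, and define $K$ as in (14). Let
$$d=\operatorname{tr}(\Theta S)=\sum_{z\in\mathcal A}\pi(z)K(z,z).$$
For $0\le x\le\lambda$ we have $\ln(1+x)\le(1+\ln(1+\lambda))\,x/(1+x)$. Therefore $\Psi=O(Ld)$, and
$$d\ge2^{\sigma-o(L)}\ge8s.\tag{16}$$
The eigenvalues of $\Theta S$ lie in $[0,1]$. Consequently,
$$\sum_{x,z\in\mathcal A}\pi(x)\pi(z)K(x,z)^2\le d,\qquad \pi(z)K(z,z)\le1\ \text{ for }z\in\mathcal A.\tag{17}$$

*Step 3: there are no outliers.* Let $p_z=Q(\nu(z)\ne0)$, so that $\pi(z)\ge p_z/2s$. Let $\mathcal A'$ consist of the points $z\in\mathcal A$ with $p_z\ge2^{-(6+\kappa)L}$.

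For $z\in\mathcal A'$, condition on $J=\nu(z)$ and delete $z$ from $\mathcal A$. We have $H(J)\le H(p_z)+p_z\log2s=O(Lp_z)$. The derivative of $\Psi$ in the weight of $z$ is $K(z,z)$. By concavity, the third term of $\Phi$ falls on average by at least $\pi(z)K(z,z)/(1+\Psi)$. Minimality therefore gives $K(z,z)=O(L^4)(1+\Psi)$. Since $K$ is positive semidefinite,
$$|K(x,z)|=O(L^5d)\qquad\text{for }x,z\in\mathcal A'.\tag{18}$$

*Step 4: a second moment.* Apply (14) to $\nu-\mathbb E_Q\nu$, which is supported in $\mathcal A$. Centering can only decrease the mean of the nonnegative quadratic form $V$. Hence
$$\sum_{x,z\in\mathcal A}\operatorname{Cov}_Q(\nu(x),\nu(z))\,K(x,z)\phi(xz)\le2^{o(L)}\lambda\,\mathbb E_QV(\nu).\tag{19}$$

Consider the diagonal terms. If $p_z\le1/2$, then $\operatorname{Var}\nu(z)\ge\frac12\mathbb E\nu(z)^2\ge s\pi(z)$, because $\nu$ is integer valued. At most $4s$ points have $p_z>1/2$. By (16) and (17), the diagonal contributes at least $s(d-4s)\ge sd/2$.

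Off the diagonal we have $|\phi|\le\delta$. If $z\in\mathcal A\setminus\mathcal A'$, then $|\operatorname{Cov}|\le2s^2p_z$, while $|K|\le\lambda\le2^{(1+\kappa)L}$. All pairs involving such a point contribute at most one in absolute value.

For the remaining pairs, let $\Pi$ be the joint law of $(\zeta,\zeta')$ and $\Pi_0$ the product of its marginals. Then $|\operatorname{Cov}(\nu(x),\nu(z))|$ is at most $4s^2$ times the sum of $|\Pi-\Pi_0|$ over the four signed versions of $(x,z)$. Also $\mathrm{Hel}^2(\Pi_0,\Pi)\le I(\zeta;\zeta')$. By (2), (15), (17) and (18), these pairs contribute in absolute value at most
$$4s^2\delta\Big(2\sqrt{2L^4d/s}+O(L^9d/s)\Big)=O(\delta L^9)\,sd=o(sd).$$

The left side of (19) is thus at least $sd/4$. By (16),
$$\mathbb E_QV(\nu)\ge s\,2^{-\kappa\sigma-o(L)}=s^{1-\kappa}\,2^{-\kappa\eta'L-o(L)}.$$
Since $\kappa\eta'<\eta$, this contradicts the definition of $\mathcal E$. ∎

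### Proof of Lemma 9

We use the matrix Chernoff bound [17, Theorem 1.1] in the following form. If $Z_i$ are independent positive semidefinite $M\times M$ matrices with $\|Z_i\|\le b$ and $\|\sum\mathbb EZ_i\|=n$, then for $r\ge n$,
$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge r\Big)\le M(en/r)^{r/b}.$$

Let $v(y)$ list the characters of degree at most $a'L+t$. Its length is $M=2^{H(a')L+o(L)}\ge N$. The matrices $Z_i=\mathbb E[v(Y)v(Y)^\top\mid x_i]$ are independent, with trace $M$ and mean $I$. Take $r=2LM$. Then w.h.p. every polynomial $g$ of degree at most $a'L+t$ satisfies
$$\mathbb E_{P_X}g^2\le\frac{2LM}N\|g\|_2^2.$$
Every such polynomial also satisfies $\|g\|_\infty\le\sqrt M\|g\|_2$.

Let $g$ be the projection of $\rho_X-\rho_{X'}$ onto these degrees. Then
$$\|g\|_2^2=\mathbb E_{P_X}g-\mathbb E_{P_{X'}}g=\frac{(1+\mu^2)^L}{N^2}\,V(\nu).$$
If $\mathrm{Hel}^2\le1/N$, inequality (2) gives $\|g\|_2\le(2\sqrt{2L}+1)\sqrt{M/N}\,\mathrm{Hel}$. Squaring proves the lemma. ∎
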